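# Variational Conditions without the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

Lu proved that a parametric variational condition, given by a $C^1$ function and finitely many $C^2$ constraints, has a locally unique and continuous solution for all nearby locally feasible parameters, provided that the constant rank constraint qualification and the strong coherent orientation condition hold. We prove this under two weaker hypotheses: a bound on the shortest multipliers, and coherent orientation on a family of limiting subspaces. The solution is then Lipschitz continuous under constant perturbations of the function, and Hölder continuous of order $1/2$ in the parameter. When the parameter includes the right-hand sides of the constraints, we show, with no constraint qualification assumed, that both hypotheses are necessary for the Karush–Kuhn–Tucker points to behave in this way, and we find the exact Lipschitz modulus. Under Lu's own hypotheses we show that the solution is Lipschitz continuous in the parameter, even if the feasible parameters do not form a convex set.

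*Key words:* variational condition; bounded multipliers; coherent orientation; normal map; degree; sensitivity

*MSC Subject Classification:* Primary: 90C31; Secondary: 49J40, 49J53, 90C33

---

## 1. Introduction

Kojima [10] used degree theory to show that a nonlinear program has a locally unique, continuous stationary solution under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a strong second-order condition. For variational inequalities, a determinantal hypothesis called the strong coherent orientation condition (SCOC) can replace the second-order condition if Janin's constant rank constraint qualification (CRCQ) [8] is added; see [14, Theorem 4.2.16] and [6, Theorem 5.4.12]. Lu [12, Theorem 4.1] removed the MFCQ. That theorem derives, from the CRCQ and the SCOC, a locally unique and continuous solution, selected from finitely many $C^1$ functions, for all nearby parameters that keep the problem locally feasible.

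Neither Kojima's theorem nor Lu's contains the other. Our first aim is to find the exact conditions behind both. Other work has addressed related questions under more restrictive constraint assumptions or for different stability properties. Klatte and Kummer [9] studied Lipschitz stability under the MFCQ. Mordukhovich and Nghia [18] characterized full stability, which entails local strong monotonicity, and their criterion for variational conditions assumes both the MFCQ and the CRCQ. Gfrerer and Mordukhovich [7] treated tilt-stable minimizers over a fixed set under weak qualifications. Benko, Gfrerer and Outrata [4] gave conditions for the Aubin property relative to a set of parameters, a property that does not include uniqueness. Ma and Sun [15] deduced uniqueness from the Aubin property over a fixed $C^2$-cone reducible set.

Our second aim concerns the conclusion of Lu's theorem. In [12] the solution is shown to be Lipschitz continuous when the feasible parameters form a locally convex set, as they do under the MFCQ or with affine constraints. We remove this restriction.

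We consider the variational condition
$$v-f(x,u)\in N_{S(u)}(x),\tag{1}$$
where
$$S(u)=\{x\in\bar X\mid g_i(x,u)\le 0,\ i\in I,\quad g_i(x,u)=0,\ i\in J\}.$$
Here $\bar X\times\bar U\subset\mathbb R^n\times\mathbb R^m$ is open, $f:\bar X\times\bar U\to\mathbb R^n$ is $C^1$, each $g_i$ is $C^2$, and $I,J$ are disjoint finite sets with union $E$. The normal cone may be taken in either the regular or the limiting sense [21]. The problem of [12] is the case $v=0$.

By an *index set* we mean a set $K$ with $J\subset K\subset E$. Write $G=\nabla_xg$, let $G_K$ consist of the rows indexed by $K$, and put
$$P_K=\{\lambda\in\mathbb R^E\mid \lambda_i\ge0\ (i\in I),\ \lambda_i=0\ (i\notin K)\},$$
$$C_K(x,u)=G(x,u)^TP_K,\qquad L_K(x,u)=\ker G_K(x,u).$$
For any $x$, feasible or not, let
$$I(x,u)=J\cup\{i\in I\mid g_i(x,u)\ge0\},\qquad C(x,u)=C_{I(x,u)}(x,u).$$
A *multiplier of $b$ at $(x,u)$* is a vector $\lambda\in P_{I(x,u)}$ with $G(x,u)^T\lambda=b$. The Karush–Kuhn–Tucker (KKT) points of (1) form the set
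$$\Sigma(u,v)=\{x\in S(u)\mid v-f(x,u)\in C(x,u)\}.$$
Throughout, we fix $\bar x\in\Sigma(\bar u,0)$ and discard the inactive constraints, so that $g(\bar x,\bar u)=0$. We write $a=-f(\bar x,\bar u)$, and $M$ for the set of multipliers of $a$ at $(\bar x,\bar u)$.

**DEFINITION 1.1** *The problem is **stable with modulus $\kappa$** if there are open neighborhoods $X,U,V$ of $\bar x,\bar u,0$ with the following properties, where $U'=\{u\in U\mid S(u)\cap X\ne\emptyset\}$.*

(a) *For each $(u,v)\in U'\times V$ the set $\Sigma(u,v)\cap X$ is a single point $x(u,v)$, and $x(\cdot,\cdot)$ is continuous on $U'\times V$.*

(b) *For each $u\in U'$ the function $x(u,\cdot)$ is Lipschitz continuous on $V$ with constant $\kappa$.*

Section 2 introduces the *bounded multiplier condition* (BMC), which follows from either the MFCQ or the CRCQ. Theorem 2.1 derives the BMC from a closedness property of the cones $C_K$.

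Section 3 replaces the Euclidean projector of [12, 13] by the proximal map of a penalty function. Theorem 3.1 computes the index of the resulting normal map. Without constant rank the selection functions used in [12] are unavailable, so we deform the constraints into their linearizations instead.

Section 4 introduces the *limiting coherent orientation condition* (LCOC). Theorem 4.1 shows that the BMC and the LCOC imply stability and a Hölder estimate, for any parametrization. Theorem 4.2 proves the converse when $u$ includes the right-hand sides. The corollaries give Lipschitz continuity under Lu's hypotheses, a criterion involving only matrices at $(\bar x,\bar u)$, and an application to nonlinear programs. Localized normal maps are due to Robinson [20], and the method of proving uniqueness by counting indices is that of [10, 12].

Norms are Euclidean, and $\Pi_L$ is the projector onto $L$. Subspaces converge when their projectors do. For a matrix $H$ and a subspace $L$, let $H_L$ be the map $w\mapsto\Pi_LHw$ from $L$ to $L$. For $L=\{0\}$ we set $\det H_L=1$ and $\|H_L^{-1}\|=0$. The determinant of $H_L$ is continuous in $(H,L)$, and so is $\|H_L^{-1}\|$ where it is defined. Finally, put
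$$H(x,u,\lambda)=\nabla_xf(x,u)+\sum_{i\in E}\lambda_i\nabla^2_xg_i(x,u),\qquad \bar H(\lambda)=H(\bar x,\bar u,\lambda).$$

## 2. Gradient cones and bounded multipliers

This section discusses the hypothesis that takes the place of the CRCQ.

**DEFINITION 2.1** *The BMC holds with constants $\rho,\delta>0$ if, whenever $x,u,b$ are within distance $\delta$ of $\bar x,\bar u,a$ respectively and $b\in C(x,u)$, the vector $b$ has a multiplier at $(x,u)$ of norm at most $\rho$.*

The point $x$ need not be feasible, and the multiplier sets may be unbounded. Bounds on short multipliers also appear in the study of error bounds [16, 17] and in the bounded extreme point property of [7]. The BMC restricts only vectors $b$ near $a$.

Let $J_0\subset J$ index a basis of the rows of $G_J(\bar x,\bar u)$. The *relaxed CRCQ* (RCRCQ) [17] requires $G_K$ to have constant rank near $(\bar x,\bar u)$ for each index set $K$; the CRCQ requires this for every $K\subset E$. The *relaxed constant positive linear dependence* condition (RCPLD) [1, 16] has two parts:

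- $G_J$ has constant rank near $(\bar x,\bar u)$.
- If $I_0\subset I$ and the rows $I_0\cup J_0$ satisfy a nontrivial linear relation at $(\bar x,\bar u)$ with nonnegative coefficients on $I_0$, then they are linearly dependent at all nearby points.

The MFCQ and the RCRCQ each imply the RCPLD.

**LEMMA 2.1** *The RCPLD implies the BMC.*

PROOF. Otherwise there are $(x^k,u^k,b^k)\to(\bar x,\bar u,a)$ with $b^k\in C(x^k,u^k)$ such that all multipliers of $b^k$ have norm greater than $k$. By Carathéodory's theorem, along a subsequence $b^k$ has a multiplier $\lambda^k$ supported on a fixed set $I_0\cup J_0$ of rows that are independent at $(x^k,u^k)$. A cluster point of $\lambda^k/\|\lambda^k\|$ gives a relation forbidden by the RCPLD. □

The hypothesis of the next theorem is a version of the cone-continuity property of [2], localized near $a$ and imposed on every index set.

**THEOREM 2.1** *Suppose there is $\eta>0$ such that, for each index set $K$,*
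$$(x^k,u^k)\to(\bar x,\bar u),\quad C_K(x^k,u^k)\ni b^k\to b,\quad\|b-a\|\le\eta\quad\Longrightarrow\quad b\in C_K(\bar x,\bar u).\tag{2}$$
*Then the BMC holds.*

PROOF. Call an index set $K$ *good* if there is $\rho_K$ such that, for all $(x,u,b)$ near $(\bar x,\bar u,a)$ with $b\in C_K(x,u)$, we have $b=G(x,u)^T\lambda$ for some $\lambda\in P_K$ with $\|\lambda\|\le\rho_K$. It suffices to show that every index set is good.

Suppose that $K$ is minimal among those that are not. There are $(x^k,u^k,b^k)\to(\bar x,\bar u,a)$ with $b^k\in C^k:=C_K(x^k,u^k)$ such that the shortest representation of $b^k$ from $P_K$ has norm tending to infinity.

By minimality, for large $k$ the vector $b^k$ lies in no cone $C_{K'}(x^k,u^k)$ with $K'\subsetneq K$. Hence the rows $K\setminus J$ of $G(x^k,u^k)$ are independent modulo the span of the rows $J$, since a dependence would let us eliminate one of them from a representation of $b^k$. With $W=\operatorname{span}C_K(\bar x,\bar u)$, it follows that
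$$\dim C^k=|K\setminus J|+\operatorname{rank}G_J(x^k,u^k)\ge|K\setminus J|+|J_0|\ge\dim W .$$

Suppose that $\dim C^k=\dim W$ along a subsequence. Then the rows $J_0$ span the rows $J$ at $(x^k,u^k)$, and the rows $(K\setminus J)\cup J_0$ are independent at $(\bar x,\bar u)$. The representations of $b^k$ supported on these rows belong to $P_K$ and are bounded, a contradiction.

So for large $k$ there is a unit vector $d^k\in W^\perp\cap\operatorname{span}C^k$, and we may assume $d^k\to d$. Let
$$[\alpha_k,\beta_k]=\{t\in[-\eta,\eta]\mid b^k+td^k\in C^k\},$$
an interval containing $0$. By (2) we have $a\in W$, and $a+td\in W$ for each cluster point $t$ of $\{\alpha_k\}$ or $\{\beta_k\}$. Since $d\perp W$, both sequences tend to zero. Thus, for large $k$, the points $b^k+\alpha_kd^k$ and $b^k+\beta_kd^k$ lie on the relative boundary of $C^k$.

A point with a representation that is positive on $K\setminus J$ lies in the relative interior of $C^k$. Each of these two points therefore lies in some $C_{K'}(x^k,u^k)$ with $K'\subsetneq K$. Both tend to $a$, so by minimality they have bounded representations. Then so does their convex combination $b^k$, again a contradiction. □

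## 3. The penalized projector

In this section the BMC holds with constants $\rho,\delta$. Let $X_0$ and $U_0$ be the closed balls of radius $\delta$ about $\bar x$ and $\bar u$, with $\delta$ so small that $X_0\times U_0\subset\bar X\times\bar U$.

Put $Q=\{\lambda\in P_E\mid\|\lambda\|\le\rho\}$, and let $Q(y)$ be the set of maximizers of $\langle\cdot,y\rangle$ on $Q$. Then
$$\lambda\in Q(y),\ i\in I,\ y_i<0\quad\Longrightarrow\quad\lambda_i=0.\tag{3}$$
If $y_I\le0$ and $y_J=0$, then $Q(y)=Q\cap y^\perp$. Define
$$p(x,u)=\max_{\lambda\in Q}\langle\lambda,g(x,u)\rangle,\qquad D(x,u)=G(x,u)^TQ(g(x,u)).$$
The function $p(\cdot,u)$ is nonnegative and vanishes on $S(u)$. By (3) we have $D(x,u)\subset C(x,u)$. The BMC gives a partial converse:
$$u\in U_0,\ x\in S(u)\cap X_0,\ \|b-a\|\le\delta,\ b\in C(x,u)\quad\Longrightarrow\quad b\in D(x,u).\tag{4}$$

Choose $r>0$ with $\|\sum_i\lambda_i\nabla_x^2g_i(x,u)\|\le r/2$ on $X_0\times U_0\times Q$. For $u\in U_0$ the function $p(\cdot,u)+\frac r4\|\cdot\|^2$ is convex on $X_0$, and
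$$p(x',u)\ge p(x,u)+\langle b,x'-x\rangle-\tfrac r4\|x'-x\|^2\qquad(x,x'\in X_0,\ b\in D(x,u)).\tag{5}$$
For $u\in U_0$ and $z\in\mathbb R^n$ we may therefore define
$$\pi(u,z)=\operatorname*{argmin}_{x\in X_0}\Big\{p(x,u)+\tfrac r2\|x-z\|^2\Big\}.$$
The first lemma records standard properties of proximal maps. It does not use the BMC.

**LEMMA 3.1** (a) *There is $c$ such that $\|\pi(u,z)-\pi(u',z')\|\le2\|z-z'\|+c\|u-u'\|^{1/2}$ for all $u,u'\in U_0$ and $z,z'\in\mathbb R^n$.*

(b) *A point $x\in\operatorname{int}X_0$ equals $\pi(u,z)$ if and only if $r(z-x)\in D(x,u)$.*

PROOF. At any $x'\in X_0$ the objective exceeds its minimum by at least $\frac r4\|x'-\pi(u,z)\|^2$. Add these inequalities for $x=\pi(u,z)$ and $x'=\pi(u',z')$. If $u=u'$, we get $\frac r2\|x-x'\|^2\le r\langle z-z',x-x'\rangle$. If $z=z'$, we get $\frac r2\|x-x'\|^2\le2\ell\|u-u'\|$, where $\ell$ is a Lipschitz constant of $p$. This proves (a).

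By Danskin's theorem, the subdifferential of the convex objective at an interior point $x$ is $D(x,u)+r(x-z)$. This proves (b). □

**LEMMA 3.2** *Let $u\in U_0$, $x\in S(u)\cap\operatorname{int}X_0$ and $\|b-a\|<\delta$. Then $b\in N_{S(u)}(x)$ if and only if $b\in C(x,u)$.*

PROOF. Elements of $C(x,u)$ are always regular normals. Conversely, let $b$ be a regular normal. By [21, Theorem 6.11] there is a $C^1$ function $\psi$ with $\nabla\psi(x)=b$ whose unique maximizer on $S(u)$ is $x$. Let $x^k$ maximize
$$\psi-k\sum_{i\in I}\max\{g_i(\cdot,u),0\}^2-k\sum_{i\in J}g_i(\cdot,u)^2$$
on $X_0$. Then $x^k\to x$. For large $k$ we have $\nabla\psi(x^k)\in C(x^k,u)$ and $I(x^k,u)\subset I(x,u)$. The BMC provides multipliers of $\nabla\psi(x^k)$ in $Q$, and any cluster point of these is a multiplier of $b$. The same passage to the limit extends the conclusion to limiting normals. □

Next we show that the penalty is exact whenever the problem is locally feasible.

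**PROPOSITION 3.1** *There is $\varepsilon\in(0,\delta)$ with the following property, where $X_1$ is the open ball of radius $\varepsilon$ about $\bar x$. If $u\in U_0$, $S(u)\cap X_1\ne\emptyset$, $x\in X_1$, $b\in D(x,u)$ and $\|b-a\|<\varepsilon$, then $x\in S(u)$.*

PROOF. Let $x^*$ minimize $\phi(x')=-\langle b,x'-x\rangle+\frac r2\|x'-x\|^2$ on $S(u)\cap X_0$. By (5) and comparison with a point of $S(u)\cap X_1$,
$$\tfrac r4\|x^*-x\|^2\le\phi(x^*)\le2\varepsilon(\|a\|+\varepsilon)+2r\varepsilon^2 .$$
Put $b^*=-\nabla\phi(x^*)=b-r(x^*-x)$. If $\varepsilon$ is small enough, depending only on $r$, $\delta$ and $\|a\|$, then $x^*\in\operatorname{int}X_0$ and $\|b^*-a\|<\delta$.

The vector $b^*$ is then a regular normal to $S(u)$ at $x^*$, so $b^*\in D(x^*,u)$ by Lemma 3.2 and (4). Adding the inequalities (5) based at $x$ and at $x^*$ gives
$$0\ge\langle b-b^*,x^*-x\rangle-\tfrac r2\|x^*-x\|^2=\tfrac r2\|x^*-x\|^2 .$$
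Hence $x=x^*\in S(u)$. □

Define the normal map
$$F(u,z)=f(\pi(u,z),u)+r(z-\pi(u,z)),$$
and let $\hat z=\bar x+a/r$. The map $F$ is continuous, $\pi(\bar u,\hat z)=\bar x$, and $F(\bar u,\hat z)=0$. Lemma 3.1, Proposition 3.1 and (4) give the following two facts.

**N1** If $(u,z)$ is near $(\bar u,\hat z)$ and $S(u)\cap X_1\neq\emptyset$, then $\pi(u,z)\in\Sigma(u,F(u,z))$.

**N2** If $(x,u,v)$ is near $(\bar x,\bar u,0)$ and $x\in\Sigma(u,v)$, then $z=x+(v-f(x,u))/r$ satisfies $\pi(u,z)=x$ and $F(u,z)=v$.

For $x\in S(u)$, let $T(x,u)$ be the polar of $C(x,u)$, that is, the linearized cone. For $w\in T(x,u)$ put
$$K(w)=\{i\in I(x,u)\mid G_i(x,u)w=0\},$$
and let $\mathcal F(x,u)$ be the family of all these index sets.

For $b\in C(x,u)$, the *critical cone* $\Gamma=T(x,u)\cap b^\perp$ is a face of $T(x,u)$. The spans of its nonempty faces are exactly the subspaces $L_{K(w)}(x,u)$ with $w\in\Gamma$. For such $w$, every multiplier $\lambda$ of $b$ lies in $P_{K(w)}$, because $0=\langle b,w\rangle=\sum_i\lambda_iG_iw$ is a sum of nonpositive terms.

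We use the Brouwer degree $\deg$ and the local index $\operatorname{ind}$ as in [11]. We also use Robinson's theorem [19]: *for a polyhedral convex cone $\Gamma$ and a matrix $A$, the map $h\mapsto A\Pi_\Gamma(h)+h-\Pi_\Gamma(h)$ is a homeomorphism of $\mathbb R^n$ if and only if $\det A_L$ has the same nonzero sign for all spans $L$ of nonempty faces of $\Gamma$.*

**THEOREM 3.1** *Let $u\in U_0$, $x\in S(u)\cap\operatorname{int}X_0$, $b\in C(x,u)$ and $\|b-a\|<\delta$, and put $z=x+b/r$. Let $q\in\{1,-1\}$ and $\kappa>0$. Suppose that*
$$\operatorname{sgn}\det H(x,u,\lambda)_L=q,\qquad\|H(x,u,\lambda)_L^{-1}\|<\kappa\tag{6}$$
*for each multiplier $\lambda\in Q$ of $b$ and each span $L$ of a nonempty face of the critical cone $\Gamma$. Then:*

(a) *$\|\pi(u,z')-x\|\le\kappa\|F(u,z')-F(u,z)\|$ for all $z'$ near $z$;*

(b) *$z$ is an isolated solution of $F(u,\cdot)=F(u,z)$, and $\operatorname{ind}(F(u,\cdot),z)=q$.*

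PROOF. Suppress $u$, and write $G=G(x)$, $C=C(x)$, $H(\lambda)=H(x,\lambda)$ and $v=f(x)+b$. Fix a multiplier $\lambda^0\in Q$ of $b$. For $t\in[0,1]$ define
$$\begin{aligned}g^t(x')&=(1-t)g(x')+t\,[g(x)+G(x'-x)],\\ f^t(x')&=(1-t)f(x')+t\,[f(x)+H(\lambda^0)(x'-x)].\end{aligned}$$
Construct $\pi^t$ and $F^t$ from these functions, keeping $Q$, $r$ and $X_0$. Lemma 3.1 applies with $t$ as the parameter. Hence $F^t(z')$ is continuous in $(t,z')$, and $\pi^t(z)=x$ and $F^t(z)=v$ for all $t$. We claim that
$$\|\pi^t(z')-x\|\le\kappa\|F^t(z')-v\|\tag{7}$$
for all $t\in[0,1]$ and all $z'$ in a neighborhood of $z$ independent of $t$.

Suppose not. Then there are $t_k\to t$ and $z^k\to z$ such that $x^k=\pi^{t_k}(z^k)$ satisfies $\tau_k:=\|x^k-x\|>\kappa\|F^{t_k}(z^k)-v\|$. By Lemma 3.1, $\tau_k\to0$ and
$$r(z^k-x^k)=\nabla g^{t_k}(x^k)^T\lambda^k\quad\text{for some }\lambda^k\in Q(g^{t_k}(x^k)).$$
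Along a subsequence,
$$\lambda^k\to\lambda\in Q,\qquad\frac{x^k-x}{\tau_k}\to w,\qquad\frac{F^{t_k}(z^k)-v}{\tau_k}\to h,$$
where $\|w\|=1$ and $\|h\|\le1/\kappa$. By (3) we have $\lambda^k\in P_{I(x)}$ for large $k$, so $\lambda$ is a multiplier of $b$. Divide the identity
$$F^{t_k}(z^k)-v=[f^{t_k}(x^k)-f(x)]+[\nabla g^{t_k}(x^k)-G]^T\lambda^k+G^T(\lambda^k-\lambda)$$
by $\tau_k$. This gives
$$\tau_k^{-1}G^T(\lambda^k-\lambda)\to h-H(\tilde\lambda)w,\qquad\text{where }\tilde\lambda=(1-t)\lambda+t\lambda^0.\tag{8}$$
The vector $\tilde\lambda$ is also a multiplier of $b$ in $Q$.

We next show that $w\in\Gamma$. By the BMC, each $b'\in C$ near $b$ has a multiplier $\lambda'\in Q$. Since $\lambda^k$ is a maximizer, and both $\lambda^k$ and $\lambda'$ are orthogonal to $g(x)$,
$$\langle\lambda^k-\lambda',\,g^{t_k}(x^k)-g(x)\rangle\ge0 .$$
Dividing by $\tau_k$ and taking limits gives $\langle b-b',w\rangle\ge0$. Thus $w\in N_C(b)=\Gamma$.

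Let $K=K(w)$ and $L=L_K(x)$. For $i\notin K$, either $g_i(x)<0$, or $g_i(x)=0$ and $G_iw<0$. In both cases $g_i^{t_k}(x^k)<0$ for large $k$. By (3), $\lambda^k$ and $\lambda$ lie in $P_K$, so the left side of (8) is orthogonal to $L$. Therefore $H(\tilde\lambda)_Lw=\Pi_Lh$, and (6) gives $\|w\|<1$. This contradiction proves (7). The case $t=0$ is part (a).

By (7), if $z'$ is near $z$ and $F^t(z')=v$, then $\pi^t(z')=x$, and hence $z'=z$. Homotopy invariance gives $\operatorname{ind}(F^0,z)=\operatorname{ind}(F^1,z)$.

It remains to compute $F^1$ near $z$. For small $h$, put $w=\Pi_\Gamma(h)$ and $b'=b+r(h-w)$. The vector $h-w$ lies in the polar of $\Gamma$, which is the tangent cone to the polyhedron $C$ at $b$. So $b'\in C$, and $b'$ has a multiplier $\lambda'\in Q$. The vector $y=g^1(x+w)$ satisfies $y_I\le0$, $y_J=0$ and $\langle\lambda',y\rangle=\langle b',w\rangle=0$. Thus $\lambda'\in Q(y)$, and Lemma 3.1(b) gives $\pi^1(z+h)=x+w$. Consequently,
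$$F^1(z+h)-v=H(\lambda^0)\Pi_\Gamma(h)+r(h-\Pi_\Gamma(h)).$$

By Robinson's theorem with $A=H(\lambda^0)/r$, the right side is a homeomorphism of $\mathbb R^n$, so its index is the same at all points [12, Lemma 4.1]. Let $L=\operatorname{span}\Gamma$. On the open set $\operatorname{ri}\Gamma+L^\perp$ this homeomorphism equals the linear map $H(\lambda^0)\Pi_L+r\Pi_{L^\perp}$, whose determinant has sign $q$. This proves (b). □

## 4. The variational condition

We now state the orientation condition and prove the main results. The BMC is no longer a standing assumption.

Let $\mathcal L$ be the set of pairs $(\lambda,L)$ for which there are an index set $K$ and a sequence $(x^k,u^k)\to(\bar x,\bar u)$ with
$$x^k\in S(u^k),\qquad K\in\mathcal F(x^k,u^k),\qquad\lambda\in M\cap P_K,\qquad L_K(x^k,u^k)\to L.\tag{9}$$
The set $\mathcal L$ is nonempty, and a diagonal argument shows that it is closed. In (9) we always have $L\subset L_K(\bar x,\bar u)$, with equality if $G_K$ has constant rank near $(\bar x,\bar u)$.

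**DEFINITION 4.1** *The LCOC holds if $\det\bar H(\lambda)_L$ has the same nonzero sign for all $(\lambda,L)\in\mathcal L$.*

Under the LCOC, compactness shows that
$$\kappa_\rho=\sup\{\|\bar H(\lambda)_L^{-1}\|\mid(\lambda,L)\in\mathcal L,\ \|\lambda\|\le\rho\}<\infty .$$

The following lemma transfers estimates from $\pi$ to the solution.

**LEMMA 4.1** *Suppose that the BMC holds and that the problem is stable with modulus $\kappa$. After $U$ and $V$ are reduced, there is $c$ such that for all $u,u'\in U'$ and $v,v'\in V$,*
$$\|x(u,v)-x(u',v)\|\le c\big(\|\pi(u,z)-\pi(u',z)\|+\|u-u'\|\big),\tag{10}$$
*where $z=x(u,v)+(v-f(x(u,v),u))/r$, and*
$$\|x(u,v)-x(u',v')\|\le\kappa\|v-v'\|+c\|u-u'\|^{1/2}.\tag{11}$$

PROOF. For small $U$ and $V$, continuity makes $z$ close to $\hat z$ and puts $x(u',0)$ in $S(u')\cap X_1$. By N2, $\pi(u,z)=x(u,v)$ and $F(u,z)=v$. By N1 and uniqueness, $\pi(u',z)=x(u',F(u',z))$. Hence
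$$\|x(u,v)-x(u',v)\|\le\|\pi(u,z)-\pi(u',z)\|+\kappa\|F(u',z)-F(u,z)\|.$$
Since $f$ is locally Lipschitz continuous, this gives (10). Lemma 3.1(a) then gives (11). □

**THEOREM 4.1** *Assume the BMC, with constant $\rho$, and the LCOC. Then the problem is stable with any modulus $\kappa>\kappa_\rho$. The neighborhoods can be chosen so that (11) holds and $x(u,v)$ is the only solution of (1) in $X$ for each $(u,v)\in U'\times V$.*

PROOF. Let $q$ be the sign in the LCOC. We first show that Theorem 3.1 applies to $x=\pi(u,z)$ and $b=r(z-x)$ whenever $(u,z)$ is near $(\bar u,\hat z)$ and $S(u)\cap X_1\ne\emptyset$. By N1, only (6) needs proof.

Suppose that (6) fails along a sequence of such points $(u^k,z^k)\to(\bar u,\hat z)$. By the description of the faces of the critical cone, we may assume that it fails for $\lambda^k\in Q\cap P_K$ and $L_K(x^k,u^k)$, with a fixed $K\in\mathcal F(x^k,u^k)$. A subsequence of these pairs converges to some $(\lambda,L)\in\mathcal L$ with $\|\lambda\|\le\rho$. The limit satisfies both conditions in (6), and they are open conditions, a contradiction.

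Choose a neighborhood $U$ of $\bar u$ and an open ball $Z$ about $\hat z$ so that this conclusion and N1 hold on $U\times\operatorname{cl}Z$, and so that $\hat z$ is the only zero of $F(\bar u,\cdot)$ in $\operatorname{cl}Z$. Reduce $U$ and choose an open ball $V$ about $0$ so that
$$\|F(u,z)-v-F(\bar u,z)\|<\|F(\bar u,z)\|\qquad(u\in U,\ v\in V,\ z\in\operatorname{bdry}Z).$$
Then $\deg(F(u,\cdot),Z,v)=\operatorname{ind}(F(\bar u,\cdot),\hat z)=q$.

Let $u\in U$ satisfy $S(u)\cap X_1\ne\emptyset$, and let $v\in V$. The solutions of $F(u,\cdot)=v$ in $\operatorname{cl}Z$ form a compact subset of $Z$. Each is isolated and has index $q$, and the indices sum to $q$. So there is exactly one solution $z(u,v)$. It is continuous in $(u,v)$, by uniqueness and the compactness of $\operatorname{cl}Z$.

The function $x(u,v)=\pi(u,z(u,v))$ is continuous, and $x(u,v)\in\Sigma(u,v)$ by N1. By Theorem 3.1(a), each $v\in V$ satisfies
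$$\|x(u,v')-x(u,v)\|\le\kappa\|v'-v\|\quad\text{for all }v'\text{ near }v.$$
Since $V$ is convex, $x(u,\cdot)$ is Lipschitz continuous on $V$ with constant $\kappa$.

Finally, choose an open neighborhood $X\subset X_1$ of $\bar x$, and reduce $U$ and $V$, so that on $X\times U\times V$ we have $\|v-f(x,u)-a\|<\delta$ and N2 holds with $z\in Z$. Reduce $U$ and $V$ again so that $x(u,v)\in X$. For $u\in U$, the set $S(u)$ now meets $X$ if and only if it meets $X_1$. By N2, $x(u,v)$ is the only point of $\Sigma(u,v)\cap X$. By Lemma 3.2 it is also the only solution of (1) in $X$. Lemma 4.1 gives (11). □

We say that the parameter *includes the right-hand sides* if $u=(s,y)$ with $y\in\mathbb R^E$, $\bar u=(\bar s,0)$, the function $f$ does not depend on $y$, and $g(x,u)=\tilde g(x,s)-y$. In this case the hypotheses of Theorem 4.1 cannot be weakened.

**THEOREM 4.2** *Suppose that the parameter includes the right-hand sides. The following are equivalent.*

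(i) *The BMC and the LCOC hold.*

(ii) *The problem is stable with some modulus.*

(iii) *Part (a) of Definition 1.1 holds when $f$ is replaced by $f(x,u)+A(x-\bar x)$, where the matrix $A$ is an additional parameter with base value $0$.*

*When they hold, the infimum of the moduli of stability is $\sup\{\|\bar H(\lambda)_L^{-1}\|\mid(\lambda,L)\in\mathcal L\}$.*

PROOF. The parameter $A$ affects neither the BMC nor the LCOC, so (i) implies (iii) by Theorem 4.1.

To see that (iii) implies (ii) we use a rank-one perturbation, as in radius theorems [5]. Choose $\sigma>0$ so that uniqueness holds for $\|A\|\le\sigma$, $\|v\|\le2\sigma$ and $u$ near $\bar u$. Let $x\ne x'$ be the solutions for $(u,v)$ and $(u,v')$ with $A=0$. By continuity we may restrict the parameters so that $\|v\|,\|v'\|\le\sigma$ and $\|x-\bar x\|\le1$.

If $\|v-v'\|\le\sigma\|x-x'\|$, then $A=(v'-v)(x-x')^T/\|x-x'\|^2$ has norm at most $\sigma$. Both $x$ and $x'$ are KKT points for this $A$ and the vector $v+A(x-\bar x)=v'+A(x'-\bar x)$, contrary to uniqueness. Hence (ii) holds with modulus $1/\sigma$.

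Now assume (ii), with modulus $\kappa$. We prove (i) in three steps. Let $e^K\in\mathbb R^E$ have components $0$ on $K$ and $1$ elsewhere. Note that $G$, $H$, $C_K$ and $L_K$ do not depend on $y$.

*Step 1: the BMC.* Choose $\eta>0$ so that $V$ contains the closed ball of radius $\eta$ and $(\bar s,\eta e^K)\in U$ for every $K$. Given sequences as in (2), with $s^k$ the first component of $u^k$, put
$$y^k=\tilde g(x^k,s^k)+\eta e^K,\qquad v^k=f(x^k,s^k)+b^k .$$
For the parameter $(s^k,y^k)$, the point $x^k$ is feasible with active set $K$. Hence $x^k=x(s^k,y^k,v^k)$ for large $k$. For the limit parameter $(\bar s,\eta e^K)$, the point $\bar x$ is feasible, also with active set $K$. Continuity gives $\bar x=x(\bar s,\eta e^K,b-a)$, and so $b\in C_K(\bar x,\bar u)$. Theorem 2.1 now yields the BMC. In particular, Section 3 and (11) are available.

*Step 2: invertibility.* Let $(\lambda,L)\in\mathcal L$, with $K$, $x^k$ and $s^k$ taken from (9). Redefine
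$$y^k=\tilde g(x^k,s^k)+k^{-1}e^K,\qquad u^k=(s^k,y^k).$$
Choose $\lambda^k\in P_K$, positive on $K\setminus J$, with $\lambda^k\to\lambda$. Put
$$b^k=G(x^k,u^k)^T\lambda^k\to a,\qquad v^k=f(x^k,u^k)+b^k\to0.$$
Then $I(x^k,u^k)=K$, and the critical cone for $b^k$ is the subspace $L^k=L_K(x^k,u^k)$.

Fix a large $k$. We claim that for every multiplier $\lambda'$ of $b^k$, the matrix $H=H(x^k,u^k,\lambda')$ satisfies
$$\|w\|\le\kappa\|H_{L^k}w\|\qquad(w\in L^k).\tag{12}$$
By taking convex combinations with $\lambda^k$ and passing to a limit, we may assume that $\lambda'$ is positive on $K\setminus J$.

Let $w\in L^k$ and $h=H_{L^k}w$. Since $h-Hw\perp L^k$, we have $h=Hw+G(x^k,u^k)^T\mu$ for some $\mu$ supported on $K$. Put
$$x_\tau=x^k+\tau w,\qquad v_\tau=f(x_\tau,u^k)+G(x_\tau,u^k)^T(\lambda'+\tau\mu),$$
and let $y_\tau$ agree with $\tilde g(x_\tau,s^k)$ on $K$ and with $y^k$ elsewhere. For small $|\tau|$ we have $x_\tau=x(s^k,y_\tau,v_\tau)$. Moreover,
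$$v_\tau-v_{-\tau}=2\tau h+o(\tau),\qquad y_\tau-y_{-\tau}=o(\tau^2).$$
The second relation holds because the first-order terms vanish for $w\in L^k$ and the second-order terms cancel. Applying (11) to $x_\tau$ and $x_{-\tau}$ gives $2\tau\|w\|\le2\tau\kappa\|h\|+o(\tau)$ as $\tau\downarrow0$. This proves (12).

Taking $\lambda'=\lambda^k$ and letting $k\to\infty$, we find that $\bar H(\lambda)_L$ is invertible, with
$$\|\bar H(\lambda)_L^{-1}\|\le\kappa.\tag{13}$$

*Step 3: the sign.* By (12), $\det H(x^k,u^k,\cdot)_{L^k}$ has a constant sign $q_k$ on the convex set of multipliers of $b^k$. Theorem 3.1, with $\kappa+1$ in place of $\kappa$, shows that $F(u^k,\cdot)$ has index $q_k$ at $z^k=x^k+b^k/r$.

By N1 there is an open ball $Z$ about $\hat z$ such that $\pi(u,z)=x(u,F(u,z))$ for all $z\in\operatorname{cl}Z$ and all $u\in U'$ near $\bar u$. Since $\pi(u,z)$ and $F(u,z)$ determine $z$, the map $F(u,\cdot)$ is injective on $\operatorname{cl}Z$ for these $u$. Also $z^k\to\hat z$, and $F(u^k,\cdot)-v^k$ converges uniformly to $F(\bar u,\cdot)$ on $\operatorname{cl}Z$. For large $k$, therefore,
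$$\operatorname{sgn}\det\bar H(\lambda)_L=q_k=\deg(F(u^k,\cdot),Z,v^k)=\deg(F(\bar u,\cdot),Z,0).$$
The last number does not depend on $(\lambda,L)$, so the LCOC holds.

The formula for the infimum of the moduli follows from (13) and Theorem 4.1. □

The necessity statement concerns KKT points, and it would be false for solutions of (1). For $f(x)=x$ and the constraint $x^2\le y$ on $\mathbb R$, the solution of (1) is the projection of $v$ onto $[-\sqrt y,\sqrt y]$. This function satisfies (11), although the BMC fails.

To compare Theorem 4.1 with [12], we recall the SCOC. Let $\mathcal B_1$ consist of the sets $B\subset E$ that support a multiplier $\lambda^B\in M$ and whose rows at $(\bar x,\bar u)$ are independent, with span containing the rows $J$. The SCOC requires the matrices
$$\Lambda^B=\begin{bmatrix}\bar H(\lambda^B)&G_B^T\\-G_B&0\end{bmatrix},\qquad G_B=G_B(\bar x,\bar u),\quad B\in\mathcal B_1,$$
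to have determinants of one nonzero sign. As noted in [12], $\mathcal B_1$ may be replaced there by a subfamily $\mathcal B_2$. It consists of those $B$ that index a basis of the active gradients at some feasible pair in a fixed neighborhood of $(\bar x,\bar u)$. An orthonormal basis adapted to $\ker G_B$ shows that
$$\det\Lambda^B=\det(G_BG_B^T)\,\det\bar H(\lambda^B)_{\ker G_B}.\tag{14}$$

The first example below satisfies our hypotheses, although it has neither a standard constraint qualification nor monotonicity. The second shows that the BMC and the SCOC together are not enough.

**EXAMPLE 4.1** On $\mathbb R^4$, let $f(x)=(0,1,-x_3,1)$ and $\bar x=0$, with constraints
$$\tfrac12x_1^2-x_2\le y_1,\qquad x_1^2-x_2\le y_2,\qquad-x_4\le y_3,\qquad x_4^3\le y_4 .$$
A multiplier of a vector $b$ near $a$ has $\lambda_1+\lambda_2=-b_2$ and $\lambda_3>0$, and its components $(\lambda_3,\lambda_4)$ can be replaced by $(-b_4,0)$. So the BMC holds.

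For $(\lambda,L)\in\mathcal L$ we have $\bar H(\lambda)=\operatorname{diag}(\lambda_1+2\lambda_2,0,-1,0)$, and $L$ is the $x_3$-axis or the $(x_1,x_3)$-plane. So the LCOC holds with sign $-1$. At $y=0$ the vector $(0,0,0,1)$ is a regular normal at $\bar x$ outside $C(\bar x,0)$, so even Guignard's constraint qualification fails.

For $v=(t,0,0,0)$ and $y=(0,y_2,0,0)$, the solution has $x_1=t/2$ when $y_2=t^2/8$, and $x_1=t$ when $y_2=t^2/2$. Thus the exponent $1/2$ in (11) is sharp.

**EXAMPLE 4.2** On $\mathbb R^2$, let $f=(0,1)$ and $(\bar x,\bar u)=(0,0)$, with constraints $-\frac12x_1^2-x_2\le0$ and $-x_1^2-x_2+u\le0$. The MFCQ holds, and the SCOC holds with sign $-1$. Yet for $u=2t^2$ and $v=(-3t,0)$, with $t\neq0$, there are three solutions, having $x_1=3t/2$, $2t$ and $3t$. The middle one contributes the subspace $L=\{0\}$ to $\mathcal L$, and its sign is $+1$.

Under constant rank we recover the selection property of [12, Theorem 4.1] and add Lipschitz continuity. For projections onto moving polyhedra, related estimates appear in [3].

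**COROLLARY 4.1** *Assume the RCRCQ.*

(a) *The SCOC, defined with either $\mathcal B_1$ or $\mathcal B_2$, implies the LCOC.*

(b) *Under the LCOC the conclusions of Theorem 4.1 hold. After $U$ and $V$ are reduced, $x(\cdot,\cdot)$ is a selection from finitely many $C^1$ functions and is Lipschitz continuous on $U'\times V$.*

PROOF. *Part (a).* Let $(\lambda,L)$ and $K$ be as in (9), so that $L=L_K(\bar x,\bar u)$. By Carathéodory's theorem and extension to a basis, there is $B\in\mathcal B_1$ with $J_0\subset B\subset K$ and $\ker G_B(\bar x,\bar u)=L$.

By the constant rank theorem, each $w\in L$ is the velocity at $\bar x$ of a $C^2$ arc on which $g_K(\cdot,\bar u)=0$. Put $\mu=\lambda-\lambda^B$, and differentiate $\langle\mu,g\rangle$ twice along this arc. Since $G(\bar x,\bar u)^T\mu=0$, we get $\langle w,\sum_i\mu_i\nabla_x^2g_i(\bar x,\bar u)w\rangle=0$. The matrix here is symmetric, so $\bar H(\lambda)_L=\bar H(\lambda^B)_L$.

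Next write $K=K(w^k)$ with $w^k\in T(x^k,u^k)$. An arc leaving $x^k$ with velocity $w^k$, on which $g_K(\cdot,u^k)=0$, gives feasible points near $x^k$ with active set $K$. Hence $B\in\mathcal B_2$, and (14) proves (a).

*Part (b).* Lemma 2.1 gives the BMC, so Theorem 4.1 applies. Consider any sequence $x^k\in\Sigma(u^k,v^k)$ with $(x^k,u^k,v^k)\to(\bar x,\bar u,0)$. Along a subsequence, $I(x^k,u^k)$ is a fixed set $K$. We may also assume that a fixed set $B\supset J_0$ indexes a basis of the rows of $G_K(x^k,u^k)$ and supports a multiplier $\lambda^k$ of $v^k-f(x^k,u^k)$.

Near $(\bar x,\bar u)$, the rank of $G_B$ equals that of $G_{B\cup J}$ and is therefore constant. It follows that $B\in\mathcal B_1$, $\lambda^k\to\lambda^B$, and $(\lambda^B,\ker G_B(\bar x,\bar u))\in\mathcal L$. So $\Lambda^B$ is nonsingular. The implicit function theorem, applied to
$$f(x,u)+G_B(x,u)^T\lambda_B=v,\qquad g_B(x,u)=0,$$
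gives a $C^1$ function $x^B$ with $x^k=x^B(u^k,v^k)$ for large $k$. As the sequence was arbitrary, this proves the selection property. The LCOC was used in this argument only to make $\Lambda^B$ nonsingular.

To prove Lipschitz continuity, enlarge the constraints to $g(x,u)-y$, with feasible sets $S(u,y)$. The RCRCQ still holds. Carry out the construction of Section 3 for the enlarged system, taking $\rho\ge\max_{B\in\mathcal B_1}\|\lambda^B\|$. The same constants serve for the original system, and $\pi(u,z)=\pi(u,0,z)$.

Let $(u,y,z)$ be near $(\bar u,0,\hat z)$, with $S(u,y)\cap X_1\ne\emptyset$. By Proposition 3.1, $\pi(u,y,z)$ is a KKT point over $S(u,y)$ for the function $r(x-\hat z)$ and the perturbation $r(z-\hat z)$. For this auxiliary problem, the choice of $r$ makes each $\bar H(\lambda^B)$ positive definite, so each $\Lambda^B$ is nonsingular. By the preceding argument, at such points $\pi$ is a selection from finitely many functions having a common Lipschitz constant $\ell$ on a neighborhood of $(\bar u,0,\hat z)$.

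Now let $x=x(u,v)$ and $x'=x(u',v)$, and take $z$ as in (10). For $t\in[0,1]$ define
$$(x_t,u_t)=(1-t)(x,u)+t(x',u'),\qquad y_t=g(x_t,u_t)-(1-t)g(x,u)-tg(x',u').$$
Then $y_0=y_1=0$ and, for small $U$ and $V$, $x_t\in S(u_t,y_t)\cap X_1$. Since $g$ is $C^2$, (11) gives constants $c_1,c_2$ with
$$\|\dot y_t\|\le c_1\big(\|x-x'\|+\|u-u'\|\big)^2\le c_2\|u-u'\|.$$

The function $t\mapsto\pi(u_t,y_t,z)$ is thus a continuous selection on $[0,1]$ from finitely many functions with Lipschitz constant $\ell(1+c_2)\|u-u'\|$. A continuous selection on a convex set inherits a common Lipschitz constant of its finitely many selection functions [22, Proposition 4.1.2]. Hence $\|\pi(u,z)-\pi(u',z)\|\le\ell(1+c_2)\|u-u'\|$, and (10) completes the proof. □

The next criterion avoids limits of subspaces. For affine perturbations of the constraints it is exact, and gives a counterpart of Kojima's characterization [10] in which $\nabla_xf$ need not be symmetric.

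**COROLLARY 4.2** *The LCOC holds if there is $q\in\{1,-1\}$ such that, for each index set $K$ and each $\lambda\in M\cap P_K$, with $L=L_K(\bar x,\bar u)$:*

(a) *$\operatorname{sgn}\det\bar H(\lambda)_L=q$;*

(b) *if $G_K$ does not have constant rank near $(\bar x,\bar u)$, then $\langle w,\bar H(\lambda)w\rangle>0$ for all $w\in L\setminus\{0\}$.*

*Suppose in addition that $u=(s,W,y)$, $\bar u=(\bar s,0,0)$, $f=f(x,s)$ and $g(x,u)=\tilde g(x,s)+W(x-\bar x)-y$. Then the LCOC is equivalent to the existence of such a $q$. Under the BMC, and in particular under the MFCQ, so is stability.*

PROOF. Assume (a) and (b), and let $(\lambda,L')\in\mathcal L$ arise from $K$. If $G_K$ has constant rank, then $L'=L$ and (a) applies. Otherwise $L'\subset L$, and (b) makes both $\det\bar H(\lambda)_L$ and $\det\bar H(\lambda)_{L'}$ positive. In either case the sign is $q$.

Conversely, assume the LCOC for the stated parametrization. Taking $y=k^{-1}e^K$ makes $K$ the active set at $\bar x$. Thus $(\lambda,L)\in\mathcal L$, which gives (a).

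If the rank of $G_K$ is not constant, then some row $j$ of $G_K(\bar x,\bar u)$ is a combination of its other rows. For a unit vector $d\in L$, let $W$ have $j$th row $k^{-1}d^T$ and all other rows zero. This shows that $(\lambda,L\cap d^\perp)\in\mathcal L$. By Cramer's rule,
$$\langle d,\bar H(\lambda)_L^{-1}d\rangle=\frac{\det\bar H(\lambda)_{L\cap d^\perp}}{\det\bar H(\lambda)_L}>0 .$$
Since $d$ was arbitrary, (b) follows. The last assertion follows from Theorem 4.2. □

We close with nonlinear programs. The second-order condition below is Kojima's [10], and the BMC replaces his MFCQ.

**COROLLARY 4.3** *Let $f=\nabla_x\varphi$ with $\varphi$ of class $C^2$, and assume the BMC. Suppose that, for each $\lambda\in M$, the matrix $\bar H(\lambda)$ is positive definite on $L_{J\cup\operatorname{supp}\lambda}(\bar x,\bar u)$. Then the conclusions of Theorem 4.1 hold. For small $U$ and $V$ and all $(u,v)\in U'\times V$, the point $x(u,v)$ is the only local minimizer in $X$ of $\varphi(\cdot,u)-\langle v,\cdot\rangle$ on $S(u)$.*

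PROOF. For each $(\lambda,L)\in\mathcal L$ we have $L\subset L_{J\cup\operatorname{supp}\lambda}(\bar x,\bar u)$. So $\bar H(\lambda)_L$ is positive definite, and the LCOC holds.

Positive definiteness is an open condition. The compactness argument that begins the proof of Theorem 4.1 therefore shows that, for $(u,v)$ near $(\bar u,0)$ and any associated multiplier $\lambda\in Q$, the matrix $H(x(u,v),u,\lambda)$ is positive definite on the span of the critical cone. By the second-order sufficient condition, $x(u,v)$ is a strict local minimizer. Every local minimizer solves (1), so there is no other in $X$. □
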